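# A Constant Influencer Budget Eliminates the Price of Influence in Large Social Media Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the content market of Su and Marbach, producers choose topics to maximize the support they receive from an influencer. These authors proved that some Nash equilibrium is socially optimal if the community size $N$ is large and the influencer's rate budget exceeds a constant times $N$. We show, under the same model assumptions, that a budget independent of $N$ suffices in large communities. We determine its worst-case threshold $K^*$ exactly. Above a possibly larger constant, every equilibrium of a large community is optimal. For markets with a bounded outside option and a lower bound on production quality, the worst-case price of influence is $\Theta(N)$, $\Theta(1)$ and zero on three consecutive budget intervals. For budgets just below $K^*$ we also construct markets with no pure equilibrium.

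## 1 Introduction

How much must an intermediary read before its reactions can stand in for those of a whole community? On social media, a content producer rarely observes what every reader wants, but can observe whether an influencer shares its posts. If this signal is accurate, a single agent can coordinate the production of a large group.

Su and Marbach [1] formalized this idea. In their model, $N$ members produce and consume content, and an influencer aggregates it. Each consumer has an attention budget $M$, and the influencer has a budget $K$. Following a source with rate $\mu$ delivers a fraction $\theta(\mu)$ of its value. The *price of influence* is the optimal social welfare minus the welfare of the best equilibrium in which producers rely on the influencer's signal. The main result of [1] is that this price is zero if $N>N_0$ and $K>kN$, for suitable constants $N_0$ and $k$.

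This condition asks for an influencer whose attention grows in proportion to the community. We therefore study two questions.

1. What budget does the influencer really need?
2. How large is the price of influence when the budget falls short?

The second question is posed in the conclusion of [1]. To state our answers, let $\rho\in(0,1)$ be a lower bound on a member's interest in any topic, relative to the member's favorite topic. Define

$$
K^\circ(\rho)=\frac{1}{\rho^2\,\theta'(M)},\qquad 
K^*(\rho)=K^\circ(\rho)+(\theta')^{-1}\big(\rho\,\theta'(0)\big). \tag{1}
$$

*A Constant Budget Suffices:* For every $\bar K>K^*(\rho)$, the price of influence is zero in all sufficiently large communities with $K\ge\bar K$. If $\bar K$ exceeds a possibly larger explicit constant, then all equilibria of these communities are optimal.

*The Threshold Is Sharp:* For every $K$ strictly between $1/\theta'(M)$ and $K^*(\rho)$, there are arbitrarily large markets with a positive price of influence. There are also arbitrarily large markets with no pure equilibrium.

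*The Price of Influence:* Consider markets in which relative production quality is also at least $\rho$, and outside sources are worth no more than one ideal producer. Among those with an equilibrium, the worst-case price of influence is $\Theta(N)$ for $1/\theta'(M)<K<K^\circ(\rho)$, and $\Theta(1)$ for $K^\circ(\rho)<K<K^*(\rho)$.

Section 2 reviews related work. Sections 3 and 4 define the market and the game. Sections 5 and 6 state the results, and Section 7 discusses them. The proofs are in the appendices.

## 2 Related Work

### 2.1 Influencers and Content Aggregation

The model and the notion of a price of influence are due to Su and Marbach [1]. Their Proposition 5, described above, is the strongest earlier efficiency result for this game that we know of.

We use three ideas from [1]. First, social welfare is a potential function, in the sense of [2], when information is perfect. Second, a producer who is followed by the influencer has an incentive to serve the influencer's audience; our Lemma 2 refines this. Third, consumers give up direct links once the influencer's feed is valuable enough.

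The approach differs in one main respect. The proof in [1] makes the influencer follow every producer with a high rate, and deduces that the games with perfect and imperfect information have the same equilibria. This equivalence can fail for constant budgets (Section 7.1). We bound the total value of the feed instead, and allow the influencer to ignore producers.

In earlier work [3], Su and Marbach studied the equilibrium structure of a related model with fixed topics. May et al. [4] studied the efficiency of content curation by competing intermediaries.

### 2.2 Strategic Content Producers

Hron et al. [5] model producers who compete for exposure from a recommender. Yao et al. [6] bound the resulting loss of user welfare under top-$K$ recommendation. In these papers a fixed rule matches users to content. Here both the intermediary and the consumers allocate limited attention strategically, and consumers may bypass the intermediary.

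## 3 Mathematical Model

We recall the model of [1] in shorter notation. Our $K$ is their $M_{\rm infl}$.

### 3.1 Topics and Interests

The topics form a convex compact metric space $(\mathcal T,d)$. The community $C$ has $N\ge4$ members. Each member has a main interest in $\mathcal T$, denoted by the same symbol as the member. We allow members to share an interest.

If producer $z$ writes on topic $x$, the value of this content to consumer $y$ is

$$
B_{zy}(x)=g(d(x,z))\,f(d(x,y)),
$$

where $f,g:\mathbb R_+\to[0,1]$ are continuous and strictly decreasing.

We divide all utilities by the factor $r_pf(0)g(0)$, where $r_p$ is the production rate of [1]. We may thus assume $r_p=f(0)=g(0)=1$. Fix $\rho,\sigma\in(0,1)$ such that $f\ge\rho$ and $g\ge\sigma$ on $[0,\operatorname{diam}\mathcal T]$. Such numbers always exist.

### 3.2 Following Rates and Utilities

An *allocation* $\Omega$ consists of the following choices.

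- Each producer $z$ picks a topic $x_z$. We write $X=(x_z)_{z\in C}$.
- The influencer follows producer $z$ with rate $m_z\ge0$, where $\sum_z m_z\le K$.
- Consumer $y$ follows the influencer with rate $a_y$, each producer $z\ne y$ with rate $\mu_{zy}$, and outside sources with rate $\lambda_y$. These rates are nonnegative and sum to at most $M$.

The function $\theta$ is continuously differentiable, strictly increasing and strictly concave on $[0,\infty)$, with $\theta(0)=0$ and $\theta(\infty)=1$. We write $G:(0,\theta'(0)]\to[0,\infty)$ for the inverse of $\theta'$. It is continuous and strictly decreasing.

The value of the influencer's feed to consumer $y$ is

$$
V_y=\sum_{z\ne y}\theta(m_z)B_{zy}(x_z)\le\theta'(0)K .
$$

The utility of consumer $y$ is

$$
U_y=\theta(a_y)V_y+\sum_{z\ne y}\theta(\mu_{zy})B_{zy}(x_z)+c\,\theta(\lambda_y),
$$

where $c>0$ is the normalized value of the outside sources. The social welfare is $\Phi(\Omega)=\sum_yU_y$, and $\Phi^*$ is its maximum over all allocations. We put

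$$
\kappa=\max\{1,c\},\qquad R=\theta'(0)/\theta'(M)>1 .
$$

## 4 Game with Imperfect Information

Give consumer $y$ the weight $w_y=\theta(a_y)$, and let

$$
\gamma_z(x)=\sum_{y\ne z}w_yB_{zy}(x).
$$

The influencer chooses $m$ to maximize the social support it receives, which is

$$
\sum_y w_yV_y=\sum_z\theta(m_z)\gamma_z(x_z). \tag{2}
$$

An allocation is *active* if $w\neq0$. In that case the influencer's best response is unique. If $w=0$, the best response is defined to be $m_z=K/N$ for all $z$, as in Assumption 4 of [1].

**Definition 1 ([1]).** An allocation is an *equilibrium* if the following hold.

1. The vector $m$ is the influencer's best response.
2. The rates of each consumer $y$ maximize $U_y$.
3. No producer $z$ can increase the rate that the influencer's best response assigns to $z$ by changing $x_z$, with the other topics and the consumers' rates held fixed.

If an equilibrium exists, the *price of influence* is $\Phi^*$ minus the supremum of $\Phi$ over all equilibria.

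## 5 Efficiency of Nash Equilibria

Our bounds are explicit for finite $N$. For $v\ge1$ and $N>2+v/\rho^2$, let

$$
s_N(v)=\theta^{-1}\!\Big(\frac{v}{\rho^2(N-2)}\Big),\qquad L_N(v)=(N-1)s_N(v),
$$

$$
K_N(v)=L_N(v)+G\Big(\rho\,\frac{N-3}{N-1}\,\theta'\big(2s_N(v)\big)\Big).
$$

For smaller $N$ we set $L_N(v)=K_N(v)=\infty$. Both quantities are nondecreasing in $v$. Since $\theta(s)/s\to\theta'(0)$ as $s\to0$, we have

$$
\lim_{N\to\infty} L_N(v)=\frac{v}{\rho^2\theta'(0)},\qquad 
\lim_{N\to\infty} K_N(v)=\frac{v}{\rho^2\theta'(0)}+G(\rho\theta'(0)). \tag{3}
$$

In particular, $L_N(R)\to K^\circ(\rho)$ and $K_N(R)\to K^*(\rho)$.

### 5.1 Existence of an Efficient Equilibrium

Our main result replaces the linear budget of [1] by a constant.

**Proposition 1.** *If $K>K_N(R)$, then there is an equilibrium with welfare $\Phi^*$. Consequently, for every $\bar K>K^*(\rho)$ there is an $N_0$, depending only on $\theta,M,\rho,\bar K$, such that the price of influence is zero whenever $N\ge N_0$ and $K\ge\bar K$.*

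The proof is in Appendix B. The condition does not involve $g$, $c$, or the placement of the members.

### 5.2 Efficiency of All Equilibria

The next result bounds the loss at every active equilibrium, including for smaller budgets.

**Proposition 2.** *Let $0<a\le M$ and $v=\kappa\theta'(0)/\theta'(a)$, and suppose that $K>L_N(v)$. Put $J=0$ if $K>K_N(v)$, and $J=K/(K-L_N(v))$ otherwise. Then in every active equilibrium $\Omega$, at most $J$ consumers have $a_y<a$, and*

$$
\Phi(\Omega)\ \ge\ \frac aM\,\Phi^*-J\,\theta'(0)(K+\kappa M).
$$

A constant budget also rules out inactive equilibria in large communities.

**Proposition 3.** *If $\rho\sigma(N-1)\theta(K/N)>\kappa$, then every equilibrium is active. If in addition $K>K_N(\kappa R)$, then equilibria exist and all of them have welfare $\Phi^*$. For every fixed*

$$
\bar K>\max\Big\{\kappa K^\circ(\rho)+G(\rho\theta'(0)),\ \frac{\kappa}{\rho\sigma\theta'(0)}\Big\},
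$$

*both conditions hold for all sufficiently large $N$ and all $K\ge\bar K$.*

Both propositions are proved in Appendix C.

## 6 Results on the Price of Influence below the Threshold

Fix $\theta$, $M$ and $\rho$. Call a market *$\rho$-regular* if $f,g\ge\rho$ on $[0,\operatorname{diam}\mathcal T]$ and $c\le1$. For such markets we may take $\sigma=\rho$, and the maximum in Proposition 3 equals $K^*(\rho)$.

The next result shows that $K^*(\rho)$ cannot be lowered, even for the best equilibrium.

**Proposition 4.** *Fix $K>1/\theta'(M)$. There is a $\Delta_0>0$ such that the following hold for all large $N$.*

*a) If $K<K^\circ(\rho)$, then some $\rho$-regular market with $N$ members has an equilibrium and a price of influence of at least $\Delta_0N$.*

*b) If $K<K^*(\rho)$, then some $\rho$-regular market with $N$ members has an equilibrium and a price of influence of at least $\Delta_0$. Here $\mathcal T,f,g,c$ can be chosen independently of $N$.*

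The same number is the worst-case threshold for existence.

**Proposition 5.** *If $1/\theta'(M)<K<K^*(\rho)$, then for all large $N$ some $\rho$-regular market with $N$ members has no equilibrium.*

The proofs are in Appendices D–F. The topic sets are polytopes with the maximum norm. All members can be given distinct interests, except in the version of Proposition 4 b) with a fixed topic set.

**Corollary 1.** *Let $\Pi_N(K)$ be the supremum of the price of influence over all $\rho$-regular markets with $N$ members and budget $K$ that have an equilibrium. For fixed $K$ and $N\to\infty$,*

$$
\Pi_N(K)=\begin{cases}
\Theta(N), & 1/\theta'(M)<K<K^\circ(\rho),\\
\Theta(1), & K^\circ(\rho)<K<K^*(\rho),\\
0\ \text{ for all large }N, & K>K^*(\rho).
\end{cases}
$$

*Proof.* Proposition 4 gives the lower bounds. The first upper bound holds because $U_y\le\theta'(0)(K+M)$. If $K>K^\circ(\rho)$, then $K\rho^2\theta'(0)>1$, so for large $N$ all equilibria are active by Proposition 3. The other two upper bounds then follow from (3) and Proposition 2 with $a=M$. ∎

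## 7 Discussion of Results

### 7.1 Role of the Influencer

Under perfect information, as defined in [1], producer $z$ maximizes $\sum_{y\ne z}\big(\theta(m_z)w_y+\theta(\mu_{zy})\big)B_{zy}(x_z)$ with all rates held fixed. That game can have inefficient active equilibria up to a linear budget.

To see this, let $\mathcal T=[0,1]$ and $c\le1$, and give every member the interest $0$. Suppose that

$$
K_N(R)<K\le(N-1)\,G\big(f(1)g(1)\theta'(0)\big).
$$

Let one producer choose topic $1$ and receive no attention. Let the others choose topic $0$ and receive rate $K/(N-1)$. Let $a_y=M$ for all $y$.

The upper bound on $K$ makes this optimal for the influencer. The lower bound gives $V_y>R$, so it is optimal for the consumers. The ignored producer has no audience and cannot gain by switching, and the other producers already use their best topic. This is therefore an equilibrium under perfect information. By strict concavity, its welfare $\theta(M)(N-1)^2\theta(\frac K{N-1})$ is below the feasible value $\theta(M)N(N-1)\theta(\frac KN)$.

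By Proposition 2, the game with imperfect information has no inefficient active equilibrium in this market. There, an ignored producer takes into account that a better topic would win the influencer's attention.

### 7.2 The Two Terms of the Threshold

In a large $\rho$-regular market, a budget above $K^\circ(\rho)$ makes the feed preferable to every direct link for all but boundedly many consumers. The exceptions are popular producers, since the attention spent on a member adds nothing to that member's own feed. The second term in (1) covers this attention.

For example, $\theta(\mu)=1-e^{-\mu}$ gives $K^*(\rho)=e^M/\rho^2+\ln(1/\rho)$. This is about $11.6$ for $M=1$ and $\rho=1/2$.

### 7.3 Existence of Equilibria

Proposition 3 of [1] asserts that an equilibrium always exists. Our Proposition 5 shows that an additional hypothesis is needed. The argument in [1] treats best responses as continuous functions, whereas the version of the maximum theorem it invokes gives continuity of the optimal value only. The main efficiency result of [1] is unaffected, and it follows from our Proposition 1.

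## 8 Conclusion

An influencer with a fixed, sufficiently large amount of attention can coordinate an arbitrarily large community without loss of welfare. The worst-case amount needed is given by (1).

Several questions remain. A particular market may have a lower threshold than $K^*(\rho)$, and we do not determine the worst case for Euclidean topic sets. Corollary 1 does not cover the two threshold values themselves, or budgets $K\le1/\theta'(M)$.

## Appendix A. Preliminary Results

### A.1 Optimality Conditions

The influencer and each consumer maximize a sum $\sum_i\gamma_i\theta(\mu_i)$ under a budget constraint, for some coefficients $\gamma\ge0$. If $\gamma\ne0$, the solution is unique. By concavity, a feasible vector is the solution if and only if it exhausts the budget and

$$
\theta'(\mu_i)\gamma_i\ge\theta'(\mu_j)\gamma_j\quad\text{for all } j,\text{ whenever }\mu_i>0. \tag{4}
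$$

In particular, $\gamma_i\ge\gamma_j$ implies $\mu_i\ge\mu_j$. We write $m(\gamma)$ for the solution with budget $K$.

**Lemma 1.**

*a) Let $\gamma'$ be obtained from $\gamma\neq0$ by raising coordinate $z$. Then either $m(\gamma')=m(\gamma)$ or $m_z(\gamma')>m_z(\gamma)$.*

*b) If $0\le a\le M$ and $\theta'(a)V_y>\kappa\theta'(0)$, then the best response of consumer $y$ has $a_y=M$ or $a_y>a$.*

*Proof.* Part a) is the standard revealed-preference argument. Suppose that $m=m(\gamma)$ and $m'=m(\gamma')$ differ. Each is strictly better than the other for its own coefficients. Adding these two inequalities gives $(\gamma'_z-\gamma_z)(\theta(m'_z)-\theta(m_z))>0$.

For b), suppose that $a_y<M$. Then another source has a positive rate, and its coefficient is at most $\kappa$. By (4), $\theta'(a_y)V_y\le\kappa\theta'(0)$, so $a_y>a$. ∎

### A.2 Aligned Allocations

Let $w\ge0$ be any nonzero weight vector. Put $W=\sum_yw_y$, $W_z=W-w_z$ and $\Gamma_z=\max_x\gamma_z(x)$. For all $x,y,z$ we have

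$$
\rho W_z\le\Gamma_z\le W_z,\qquad B_{zy}(x)\ge\rho\,\gamma_z(x)/W . \tag{5}
$$

The lower bound on $\Gamma_z$ comes from the choice $x=z$. The last inequality holds because $B_{zy}(x)\ge\rho\, g(d(x,z))$ and $\gamma_z(x)\le g(d(x,z))W$.

A pair $(m,X)$ is *aligned with $w$* if it maximizes (2) jointly over $m$ and $X$. Equivalently, $m=m(\Gamma)$, and $\gamma_z(x_z)=\Gamma_z$ whenever $m_z>0$. An allocation is *aligned* if it is active and $(m,X)$ is aligned with its own weights $w_y=\theta(a_y)$.

**Lemma 2.**

*a) An aligned allocation in which all consumers best respond is an equilibrium.*

*b) If $K>L_N(v)$ for some $v\ge1$, then every active equilibrium is aligned.*

*Proof.* Write $\gamma_z=\gamma_z(x_z)$.

a) Lowering coefficients outside the support of $m$ preserves (4). Hence $m=m(\gamma)$, and a producer outside the support still receives rate zero after any deviation. A producer in the support already has its largest possible coefficient, so it cannot gain by Lemma 1 a).

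b) Let $\alpha$ be the common value of $\theta'(m_z)\gamma_z$ on the support of $m$. Any producer $z$ can raise its coefficient to $\Gamma_z$. In an equilibrium this does not raise $m_z$, so by Lemma 1 a) it leaves $m$ unchanged. By (4),

$$
\theta'(m_z)\Gamma_z\le\alpha\quad\text{if some producer other than }z\text{ lies in the support.} \tag{6}
$$

If the support has at least two elements, then (6) holds for every $z$. It follows that $\Gamma_z=\gamma_z$ on the support, and that $m=m(\Gamma)$.

It remains to exclude a support $\{z_0\}$. In that case $\alpha=\theta'(K)\gamma_{z_0}<W/K$, because $K\theta'(K)\le\theta(K)<1$. Choose $z\ne z_0$ with $w_z\le W/(N-1)$. Then (5) and (6) give $K\rho\theta'(0)<\frac{N-1}{N-2}$. This contradicts

$$
K>L_N(v)\ge\frac{(N-1)\theta(s_N(v))}{\theta'(0)}=\frac{N-1}{N-2}\cdot\frac{v}{\rho^2\theta'(0)} .\qquad∎
$$

### A.3 Value of the Influencer's Feed

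An aligned feed is valuable to nearly every consumer, whichever audience it was designed for.

**Lemma 3.** *Let $(m,X)$ be aligned with some $w\ne0$. Then for every $y$,*

$$
V_y\ge\rho^2(N-2)\,\theta\Big(\frac{K-m_y}{N-1}\Big). \tag{7}
$$

*Let $v\ge1$. If $K>L_N(v)$, then at most $K/(K-L_N(v))$ consumers have $V_y\le v$. If $K>K_N(v)$, then none has.*

*Proof.* Put $s=(K-m_y)/(N-1)$. The influencer could keep $m_y$ and give rate $s$ to every other producer. By (5) and the optimality of $m$,

$$
V_y\ge\frac\rho W\sum_{z\ne y}\theta(m_z)\Gamma_z
\ge\frac\rho W\,\theta(s)\sum_{z\ne y}\Gamma_z
\ge\frac{\rho^2}W\,\theta(s)\sum_{z\ne y}W_z .
$$

Since $\sum_{z\ne y}W_z=(N-2)W+w_y$, this proves (7).

Now let $K>L_N(v)$ and $V_y\le v$. By (7), $K-m_y\le L_N(v)$. Every such consumer therefore has $m_y\ge K-L_N(v)>0$, which bounds their number.

For such a consumer we also have

$$
\sum_{z\ne y}\Big(\frac{m_z}{L_N(v)}+\frac{w_z}{W}\Big)\le2 .
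$$

Hence some $z\ne y$ satisfies both $m_z\le2s_N(v)$ and $w_z\le2W/(N-1)$. By (4) and (5),

$$
\theta'(m_y)W\ge\theta'(m_y)\Gamma_y\ge\theta'(m_z)\Gamma_z\ge\theta'(2s_N(v))\,\rho\,\frac{N-3}{N-1}\,W .
$$

Thus $m_y\le K_N(v)-L_N(v)$, and so $K\le K_N(v)$. ∎

## Appendix B. Proof of Proposition 1

Let $\Omega$ maximize the social welfare, and let $w$ be its weights. Choose $(\tilde m,\tilde X)$ aligned with $w$. If $w=0$, choose it aligned with the all-ones vector. Let $\tilde V_y$ be the resulting feed values. By alignment and Lemma 3,

$$
\sum_yw_y\tilde V_y\ge\sum_yw_yV_y\qquad\text{and}\qquad \tilde V_y>R\ \text{ for all }y. \tag{8}
$$

We first show that $\Omega$ has no direct links. Let $t_y=\sum_{z\ne y}\mu_{zy}$. Replace $(m,X)$ by $(\tilde m,\tilde X)$, and let every consumer move the rate $t_y$ from the producers to the influencer.

The direct links of $y$ were worth at most $\theta'(0)t_y$. Moreover, $\theta(a_y+t_y)\ge w_y+\theta'(M)t_y$. By the first inequality in (8), the welfare increases by at least

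$$
\sum_y t_y\big(\theta'(M)\tilde V_y-\theta'(0)\big).
$$

Each bracket is positive by the second inequality in (8). Since $\Omega$ is optimal, $t_y=0$ for all $y$.

The new allocation therefore has the same consumer rates as $\Omega$, and it is also optimal. In any optimal allocation all consumers best respond, because the rates of $y$ affect only the term $U_y$ of $\Phi$.

If $w\ne0$, the new allocation is aligned, so it is an equilibrium by Lemma 2 a). If $w=0$, replace $\tilde m$ by the uniform vector. The welfare is unchanged, so the consumers still best respond. The influencer's best response is uniform for all topics, so no producer can gain. Again we obtain an optimal equilibrium.

The second statement follows from (3). ∎

## Appendix C. Proofs of Propositions 2 and 3

### C.1 Proof of Proposition 2

Let $\Omega$ be an active equilibrium with weights $w$. It is aligned by Lemma 2 b). By Lemma 3, all but at most $J$ consumers have $V_y>v$. These consumers have $a_y\ge a$ by Lemma 1 b).

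Take an optimal allocation, and let $a_y^*$ be its rates to the influencer. Choose $(\tilde m,\tilde X)$ for this allocation as in Appendix B. Then

$$
\Phi^*\le\sum_y\Big[\theta(a^*_y)\tilde V_y+\kappa\theta'(0)(M-a^*_y)\Big].
$$

If $\tilde V_y>v$, then $\kappa\theta'(0)<\theta'(a)\tilde V_y$. By concavity, the bracket is then at most

$$
\tilde V_y\big[\theta(a_y^*)+\theta'(a)(M-a_y^*)\big]\le\tilde V_y\big[\theta(a)+\theta'(a)(M-a)\big]\le\frac Ma\,\theta(a)\tilde V_y .
$$

By Lemma 3, at most $J$ consumers remain. For each of them the bracket is at most $\frac Ma\theta(a)\tilde V_y+\kappa\theta'(0)M$. Hence

$$
\frac aM\,\Phi^*\le\theta(a)\sum_y\tilde V_y+J\kappa\theta'(0)M .
$$

On the other hand, $\Omega$ is aligned and $\tilde V_y\le\theta'(0)K$, so

$$
\Phi(\Omega)\ge\sum_yw_yV_y\ge\sum_yw_y\tilde V_y\ge\theta(a)\sum_y\tilde V_y-J\theta'(0)K .
$$

The last two inequalities give the result. ∎

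### C.2 Proof of Proposition 3

In an inactive equilibrium $m$ is uniform, so $V_y\ge\rho\sigma(N-1)\theta(K/N)>\kappa$. Lemma 1 b) with $a=0$ gives $a_y>0$, a contradiction.

If also $K>K_N(\kappa R)$, then Proposition 1 gives existence, and Proposition 2 with $a=M$ gives optimality.

Both conditions are monotone in $K$. The last statement therefore follows from (3) and from $(N-1)\theta(\bar K/N)\to\theta'(0)\bar K$. ∎

## Appendix D. Markets with a Mainstream Topic

All three constructions use the following setup.

### D.1 Parameters

Let $\rho<\tau<1$, and fix $\xi$ with $\max\{\tau,\rho/\tau\}<\xi<1$. Choose $\eta>0$ so small that

$$
3\eta<\tau-\rho,\qquad \tau+\eta<\xi<\phi:=1-\tfrac32\eta .
$$

Since $\xi<\phi$, we can choose $\epsilon\in(0,M)$ such that

$$
\Delta:=\epsilon\big(\phi\,\theta'(\epsilon)-\xi R\,\theta'(M-\epsilon)\big)>0. \tag{9}
$$

Put $\beta=\eta/48$. Last, choose $0<\zeta<\rho\eta/16$.

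Let $c=\rho^2$ and $\ell(r)=\tau+\zeta(1-r)$. For $0\le r\le2$, define

$$
f(r)=\min\{1-\eta r,\ \rho+2(2-r)\},\qquad g(r)=\max\{1-3r/\rho,\ \ell(r)\}.
$$

Extend both to positive, continuous, strictly decreasing functions on $\mathbb R_+$. The function $f$ is 2-Lipschitz on $[0,2]$, equals $1-\eta r$ on $[0,\frac32]$, and satisfies $f(\frac32)=\phi$ and $f(2)=\rho$. Also $g=\ell$ on $[1,2]$, and $\ell\ge\rho$ on $[0,2]$.

### D.2 Topics

Let $P$ be a finite set with a distinguished point $o$, the *mainstream topic*. All members are located at points of $P\setminus\{o\}$. Distances between distinct points will lie in $[1,2]$, so the triangle inequality is automatic. Distances between distinct points of $P\setminus\{o\}$ will be at least $\frac32$.

We use the classical Kuratowski embedding $u\mapsto d(u,\cdot)$ of $P$ into $\mathbb R^P$ with the maximum norm. Let $\mathcal T$ be the convex hull of the image. For a convex combination $x=\sum_u\pi_uu$ and any $y\in P$,

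$$
d(x,y)=\sum_u\pi_u\,d(u,y). \tag{10}
$$

Indeed, convexity of the norm gives the upper bound, and coordinate $y$ attains it. The diameter of $\mathcal T$ is at most $2$, so the market is $\rho$-regular.

### D.3 Optimal Topics

For a member $z$ with $W_z>0$, give each member $y\ne z$ the *mass* $\omega_y=w_y/W_z$. Call the weights *spread* if the following hold for every $z$: we have $W_z>0$; each point of $P$ carries mass at most $\beta$; and the members with $d(o,y)>\frac54$ have total mass at most $\beta$.

**Lemma 4.** *Let the weights be spread. Then every maximizer of $\gamma_z$ is $z$ or $o$. If the members at distance less than $2$ from $z$ have total mass at most $3\beta$, then $o$ is the unique maximizer.*

*Proof.* Let $p(x)=\sum_{y\ne z}\omega_yf(d(x,y))\in[\rho,1]$ and $r=d(x,z)$. Then

$$
\gamma_z(x)/W_z=\max\{(1-3r/\rho)\,p(x),\ \ell(r)\,p(x)\}.
$$

If $x\ne z$, the first term is at most $p(x)-3r\le p(z)-r$. This is less than $\gamma_z(z)/W_z$.

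Now let $x=\sum_u\pi_uu\ne o$, and put $t=1-\pi_o>0$. Then $d(x,o)\le2t$. For a member $y$ with $d(o,y)\le\frac54$, equation (10) gives

$$
d(x,y)-d(o,y)\ge t/4-\tfrac32\pi_y,
$$

where $\pi_y$ is the coefficient of the point occupied by $y$. Hence $f(d(x,y))-f(d(o,y))\le-\eta(t/4-\frac32\pi_y)$. For the other members this difference is at most $4t$. Since $\sum_y\omega_y\pi_y\le\beta t$,

$$
p(x)-p(o)\le-\tfrac14\eta t(1-\beta)+\tfrac32\eta\beta t+4\beta t\le-\tfrac18\eta t .
$$

It follows that

$$
\ell(r)p(x)\le\ell(d(o,z))\,p(o)-\tfrac18\rho\eta t+2\zeta t<\gamma_z(o)/W_z .
$$

This proves the first claim. Under the additional hypothesis,

$$
\frac{\gamma_z(z)}{W_z}\le\rho+3\beta<\tau-2\eta\le(\tau-\zeta)\big(1-\tfrac54\eta\big)(1-\beta)\le\frac{\gamma_z(o)}{W_z},
$$

which proves the second. ∎

### D.4 Underserved Consumers

Call a consumer $y$ *underserved* if $y$ uses the whole budget, $V_y\le\xi R$, and $B_{zy}(x_z)\le\xi$ for all $z\neq y$.

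Such a consumer can free a rate $\epsilon$ at a cost of at most $\epsilon\,\xi R\,\theta'(M-\epsilon)$. To do so, take the rate first from the sources other than the influencer. Their marginal value is at most $\xi\theta'(0)\le\xi R\,\theta'(M-\epsilon)$. Take any remainder from the influencer, whose rate then stays at least $M-\epsilon$.

By (9), spending the freed rate on a previously unfollowed source of value $\phi$ gives a net gain of at least $\Delta$.

## Appendix E. Proof of Proposition 4 a)

Define $\tau\in(\rho,1)$ by $K=K^\circ(\tau)$. Then $K\tau^2\theta'(M/2)>1$. A market that is regular for a larger value of $\rho$ is also regular for the original value. We may therefore increase $\rho$, keeping $\rho<\tau$, so that

$$
K\rho^2\theta'(M/2)>1. \tag{11}
$$

Use the setup of Appendix D, and put $\delta=\beta\theta(M/2)/2$ and $\bar\mu=G\big((1-2\zeta/\tau)\theta'(0)\big)$. The numbers $\delta$ and $\Delta$ do not depend on $\zeta$, while $\bar\mu\to0$ as $\zeta\to0$. Since $K\theta'(0)>R$, we can take $\zeta$ so small that

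$$
(K-\bar\mu)\,\theta'(\bar\mu)(\tau-\zeta)>R\tau,\qquad\theta(\bar\mu)<\delta\Delta/2. \tag{12}
$$

Place all members at distinct points. There is one *bridge* $b$ with $d(b,o)=1$. There are $\lfloor\delta N\rfloor$ *outliers*, each at distance $\frac32$ from $b$. The remaining members are at distance $\frac54$ from $o$. All other distances are $2$.

### E.1 Properties of Aligned Allocations

Let $N$ be large, and consider an aligned allocation such that

$$
W_z\ge N\theta(M/2)/2\quad\text{for all }z. \tag{13}
$$

Every equilibrium is of this kind. Indeed, by (11) and (3) we may apply the first part of Proposition 3, Lemma 2 b), and Proposition 2 with $a=M/2$.

By (13), the outliers have total mass at most $\beta$, and each point has mass $O(1/N)$. Lemma 4 shows that $o$ is the unique maximizer of every $\gamma_z$. Thus

$$
\Gamma_z=g(d(o,z))\,(S-O(1)),\qquad\text{where } S=\sum_yw_yf(d(o,y))\ge\rho W .
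$$

The factor $g(d(o,z))$ equals $\tau$ for $z=b$, and lies in $[\tau-\zeta,\tau-\zeta/4]$ otherwise. So $b$ has the largest coefficient. Hence $m_b>0$ and $x_b=o$.

Some producer has rate at most $K/N$. Comparing with this producer in (4) gives $m_z\le\bar\mu$ for all $z$, once $N$ is large. All producers with $m_z>0$ write on $o$, so (12) yields

$$
R\tau f(d(o,y))<V_y\le K\theta'(0)\,\tau f(d(o,y)). \tag{14}
$$

For consumer $y$, a producer on topic $o$ has value at most $\tau f(d(o,y))$, and so do the outside sources. By (4) and (14), a best-responding consumer follows none of these directly.

### E.2 Existence and Welfare of Equilibria

Let $a_y=M$ for all $y$, let all producers choose $o$, and let $m=m(\Gamma)$. This allocation satisfies (13) and is aligned. By the preceding paragraph, all consumers best respond. It is therefore an equilibrium by Lemma 2 a).

Now take any equilibrium and any outlier $y$. By (14), $V_y\le K\theta'(0)\tau\rho=R\rho/\tau\le\xi R$. Also $B_{by}(o)=\tau\rho\le\xi$. Any other producer $z$ has $d(z,y)=2$. With $r=d(x,z)$ we have

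$$
(1-3r/\rho)f(d(x,y))\le f(2)+2r-3r\le\rho,\qquad \ell(r)\le\tau+\zeta\le\xi,
$$

so $B_{zy}(x)\le\xi$ for every topic $x$. Hence every outlier is underserved.

Let each outlier free a rate $\epsilon$. Then move the topic of $b$ from $o$ to $b$, and let each outlier follow $b$ with rate $\epsilon$. The value of $b$ to an outlier is now $\phi$.

Nobody followed $b$ directly before. Through the feed, the change of topic costs each consumer at most $\theta(m_b)\le\theta(\bar\mu)$. By Appendix D.4 and (12), the welfare rises by at least

$$
\lfloor\delta N\rfloor\Delta-N\theta(\bar\mu)\ge\delta\Delta N/3
$$

for large $N$. ∎

## Appendix F. Proofs of Propositions 4 b) and 5

The function $K^*$ is continuous and strictly decreasing on $(0,1]$, with $K^*(1)=1/\theta'(M)$. Define $\tau\in(\rho,1)$ by $K=K^*(\tau)$. Since $K>K^\circ(\tau)$, we may increase $\rho$, keeping $\rho<\tau$, so that $K>K^\circ(\rho)$.

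Use the setup of Appendix D, and put

$$
\hat m=G\big(\theta'(0)\,\tau(1-\eta)/\phi\big),\qquad\hat V=\theta'(0)(K-\hat m)\,\tau\rho .
$$

As $\eta\to0$, we have $K-\hat m\to K^\circ(\tau)$, and hence $\hat V\to R\rho/\tau$. Take $\eta$ so small that

$$
\tau\rho R<\hat V<\xi R. \tag{15}
$$

In particular, $\hat m<K$.

*Market I* has a *hub* $h$ and $n=N-1$ *ordinary* members. The ordinary members are distributed as evenly as possible over $k$ points, where $\lceil3/\beta\rceil\le k\le n$. Each of these points is at distance $1$ from $o$ and at distance $\frac32$ from $h$. All other distances are $2$. The choice $k=\lceil3/\beta\rceil$ gives a fixed topic set, and $k=n$ gives distinct interests.

*Market II* is built in the same way with $n=N-2$, and has one extra member $e$. This member is at distance $1$ from $o$, at distance $\frac32$ from $h$, and at distance $D_N$ from every ordinary member, where

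$$
f(D_N)=\tau(1-\eta)-\frac{\theta(M-\epsilon)\,(\phi-\tau\rho)}{n\,\theta(M)}. \tag{16}
$$

Since $\rho<\tau(1-\eta)<\phi$, such a $D_N\in(\frac32,2)$ exists for large $N$.

### F.1 Properties of Aligned Allocations

Recall that $K>K^\circ(\rho)$. By the first part of Proposition 3, Lemma 2 b), and Proposition 2 with $a=M$, there is a constant $J_0$ such that for large $N$ every equilibrium of either market satisfies the hypothesis of the next lemma.

**Lemma 5.** *Let $N$ be large. In either market, consider an aligned allocation in which at most $J_0$ consumers have $a_y<M$. Then the best response of every consumer $y\ne h$ is $a_y=M$. If all these consumers play it, then:*

*a) all ordinary producers write on $o$ and receive the same rate $\nu\in(0,K/n]$;*

*b) in Market II, $m_e>0$ and $x_e\in\{o,e\}$;*

*c) $\tau\rho R<V_h<\xi R$.*

*Proof.* Each point carries mass at most $(n/k+1)/(N-1-J_0)\le\beta$. Only the hub is farther than $\frac54$ from $o$. So the weights are spread.

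The members at distance less than $2$ from an ordinary member $z$ occupy at most three points. By Lemma 4, $o$ is the unique maximizer of $\gamma_z$. For the hub, $\gamma_h(h)=\phi W_h>\gamma_h(o)$. Lemma 4 and (16) now give

$$
\Gamma_h/W=\phi+O(1/N),\qquad\Gamma_z/W=\tau(1-\eta)+O(1/N)\quad\text{for all } z\ne h. \tag{17}
$$

Some producer other than $h$ has rate at most $K/(N-1)$. By (4) and (17), $\max_{z\ne h}m_z=o(1)$. By (7), every $y\ne h$ then has

$$
V_y\ge\rho^2\theta'(0)K-o(1)>R .
$$

Lemma 1 b) gives the first claim.

Now let $a_y=M$ for all $y\ne h$. Every ordinary producer then has the coefficient

$$
\tau\big((N-2)\theta(M)(1-\eta)+\rho w_h\big),
$$

so all of them receive the same rate $\nu\le K/n$. In Market II, $\gamma_e(o)$ has this value as well, so $m_e\ge\nu$. By (17), also $m_h\ge\nu$.

Suppose that $\nu=0$. Then $m_h=K-o(1)$, whereas (4) and (17) give $m_h\le\hat m+o(1)$. This contradicts $\hat m<K$. Hence $\nu>0$, and a) and b) follow from alignment and Lemma 4.

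Since $\nu$ and $m_h$ are both positive, (4) holds with equality between the hub and an ordinary producer. By (17), $m_h\to\hat m$, and so $n\nu\to K-\hat m$. Therefore

$$
V_h=n\theta(\nu)\tau\rho+o(1)\to\hat V,
$$

and c) follows from (15). ∎

We record one consequence. In the situation of Lemma 5 a)–c), suppose that all producers other than $h$ write on $o$. Then all sources of the hub other than the influencer have value at most $\tau\rho$. Since $\theta'(M)V_h>\theta'(0)\tau\rho$, the best response of the hub is $a_h=M$.

### F.2 Proof of Proposition 4 b)

In Market I, take an aligned allocation with $a_y=M$ for all $y$. By Lemma 5 and its consequence, all consumers best respond. So this allocation is an equilibrium by Lemma 2 a).

Now take any equilibrium. By Lemma 5, the hub is underserved. Pick two ordinary producers $z_0$ and $z_1$, and transfer the influencer's rate $\nu$ from $z_0$ to $z_1$.

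This costs each of these two members at most $\theta(\nu)=O(1/N)$. It costs every other member at most $2\theta(\nu)-\theta(2\nu)=o(\nu)=o(1/N)$. The total loss is $o(1)$. The hub remains underserved, since $V_h$ has not increased.

No one follows $z_0$ now. Move its topic to its own interest, where its value to the hub is $\phi$. By Appendix D.4, the hub can gain at least $\Delta$ by following $z_0$. Every equilibrium is therefore at least $\Delta-o(1)$ below $\Phi^*$. ∎

### F.3 Proof of Proposition 5

Suppose that Market II has an equilibrium. By Lemma 5, the topic $x_e$ lies in $\{o,e\}$ and maximizes $\gamma_e$. All consumers other than the hub have weight $\theta(M)$, so (16) gives

$$
\gamma_e(e)-\gamma_e(o)=\big(\theta(a_h)-\theta(M-\epsilon)\big)(\phi-\tau\rho). \tag{18}
$$

If $x_e=o$, then $a_h=M$ by the consequence of Lemma 5. The right side of (18) is then positive, which contradicts the optimality of $x_e$.

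If $x_e=e$, then (18) gives $a_h\ge M-\epsilon>0$, and so $\mu_{eh}\le\epsilon$. The value of $e$ to the hub is $\phi$. Condition (4) for the hub and Lemma 5 c) give

$$
\xi R\,\theta'(M-\epsilon)>\theta'(a_h)V_h\ge\theta'(\mu_{eh})\,\phi\ge\theta'(\epsilon)\,\phi .
$$

This contradicts (9). Hence Market II has no equilibrium. ∎
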